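# Minimax Impulse Control in Finite Horizon: How Small Can the Impulse Costs Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon minimax impulse control with Lipschitz state-dependent jumps $g$ and impulse costs $C>0$ that need not have a fixed part. Let $\omega,\mu$ be concave moduli. Suppose that $C\gtrsim\omega(|g|)$, that $C$ has modulus of continuity $O(\mu)$ in the state, and that $g,C$ are continuous in time uniformly in the impulse. We prove that all such games have a continuous value function if and only if $\int_0^1(\omega-A\mu)^+\,dr/r=\infty$ for every $A>0$. When this condition fails, the value function need not even be Borel. Without the maximizing player we obtain a different, strictly weaker, exact condition. In particular $C>0$ does not imply continuity, contrary to a theorem stated by El Asri.

**Keywords**: Impulse control; Differential games; Value function; Non-anticipative strategies; Dini condition

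## 1 Introduction

This paper determines how far the fixed cost can be removed from minimax impulse control without losing the continuity of the value function.

In this game, player-$\tau$ steers a differential equation so as to maximize a pay-off, and player-$\xi$ minimizes it by impulses. An impulse $\xi$ moves the state from $x$ to $x+g(t,x,\xi)$ and costs $C(t,x,\xi)$. For impulse control in general we refer to [2, 3]. The game was studied by Yong [13], then by El Farouq, Barles and Bernhard [6] for general jumps, and by El Asri [4] for state-dependent costs. These works assume a fixed cost, $\inf C>0$, which bounds the number of useful impulses.

For stochastic games, Perninge [12] obtains continuity from the locally uniform convergence of the values $q^n$ with at most $n$ impulses, again under a fixed cost. Azimzadeh [1] makes the impulse player commit to a maximal number of impulses. Menaldi and Robin [11] study vanishing impulse costs for some one-player diffusion problems.

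El Asri [5] proposed to assume only $C>0$. He states that $q^n$ converges to the value function $v$ [5, Proposition 2(iii)] and that $v$ is continuous [5, Theorem 3]. The first proof discards the cost of the later impulses but keeps their effect on the trajectory. The second treats pointwise convergence as locally uniform. We show that both statements are false, and we find the condition that makes them true.

The difficulty is that each impulse may multiply the distance between two trajectories by a constant factor, and may cost more on one trajectory than on the other. We therefore use two concave moduli, and assume

$$C(t,x,\xi)\ge \frac{\omega(|g(t,x,\xi)|)}{L},\qquad |C(t,x,\xi)-C(t,x',\xi)|\le L\mu(|x-x'|)\quad\text{for }|x-x'|\le1. \tag{1.1}$$

Let $\mathcal P(\omega,\mu)$ be the class of problems satisfying (1.1) for some $L$, together with the assumptions of Section 2.2. These include continuity of $g$ and $C$ in time, uniformly in $\xi$. Our main result is that **every game in $\mathcal P(\omega,\mu)$ has a continuous value function if and only if**

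$$\int_0^1\big(\omega(r)-A\mu(r)\big)^+\,\frac{dr}{r}=\infty\qquad\text{for every }A>0. \tag{1.2}$$

Under (1.2), $q^n\to v$ locally uniformly. When (1.2) fails, the class contains a game whose value function is not Borel and is not the limit of $q^n$. Thus asking for less regularity does not weaken the condition.

For the problems of the class in which player-$\tau$ has no choice, the exact condition is instead

$$\sum_{k\ge1}\omega\big(2^{-k}\mu^{-1}(1/k)\big)=\infty. \tag{1.3}$$

For costs that are Lipschitz in $x$, both conditions reduce to $\int_0^1\omega(r)\,dr/r=\infty$. A cost of at least $c/\log(1/|g|)$ for small jumps is then sufficient, while no bound $C\ge c|g|^p$ with $p>0$ is. For $\mu=\omega$ the conditions separate: (1.3) still reduces to that integral test, but (1.2) never holds. The reason is that a single player knows in advance which jumps will be the largest, whereas in a game each decision must be made without this knowledge.

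Section 2 formulates the problem and sets up a comparison between neighbouring initial points. Section 3 proves that (1.2) is sufficient. Section 4 constructs the examples showing that it is necessary. Section 5 treats the one-player problem and compares the two conditions.

## 2 Formulation of the problem and preliminary results

### 2.1 Setting of the problem

Let $T>0$ and let $\mathcal K\subset\mathbb R^m$ be compact and nonempty. Given $(t,x)\in[0,T]\times\mathbb R^m$, player-$\tau$ chooses a measurable map $\tau:[t,T]\to\mathcal K$. An impulse control is a finite sequence $\mathcal S=(t_k,\xi_k)_k$, of arbitrary length, with $t\le t_1\le t_2\le\dots\le T$ and $\xi_k\in\mathbb R^m\setminus\{0\}$. Impulses with the same date are performed one after another.

The state starts at $x$ and solves $\dot y=f(s,y,\tau(s))$ between impulses. The $k$-th impulse moves it from its current position $y_k$ to $y_k+g(t_k,y_k,\xi_k)$. We call $a_k=|g(t_k,y_k,\xi_k)|$ the *size* of this impulse. The pay-off is

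$$J(t,x,\mathcal S,\tau)=\int_t^T\psi(s,y(s),\tau(s))\,ds+\sum_kC(t_k,y_k,\xi_k)+G(y(T^+)).$$

**Definition 1.** A *strategy* is a map $\varphi$ from controls $\tau$ to impulse controls such that, for every $s$, the impulses of $\varphi(\tau)$ dated in $[t,s]$ depend only on $\tau|_{[t,s)}$.

This is the notion used in [5]. The value function is

$$v(t,x)=\inf_\varphi\sup_\tau J(t,x,\varphi(\tau),\tau).$$

Restricting the infimum to strategies that never make more than $n$ impulses defines $q^n(t,x)$. Clearly $q^0\ge q^1\ge\dots\ge v$.

### 2.2 Assumptions

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,1]$ that vanishes at $0$, is strictly increasing on $[0,1]$, and equals $1$ on $[1,\infty)$. The normalization is harmless, because only the behaviour near $0$, up to a constant factor, will matter. Inverses are taken on $[0,1]$. By concavity, $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge\min(r,1)$.

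Given moduli $\omega,\mu$, the class $\mathcal P(\omega,\mu)$ consists of the problems, with any $m,T,\mathcal K$, that satisfy the following for some $L\ge1$.

1. The maps $f$ and $g$ are continuous and $L$-Lipschitz in $x$, with $|f|+|g|\le L(1+|x|)$.
2. The cost $C$ is continuous and positive, and satisfies (1.1).
3. The maps $g$ and $C$ are continuous in $t$, uniformly for $\xi\in\mathbb R^m$ and $x$ in bounded sets.
4. The functions $\psi$ and $G$ are continuous, bounded from below, and of linear growth.

**Remark 1.** The uniformity in $\xi$ in assumption 3 is not stated in [5], but it is needed even with a fixed cost. Take $m=T=1$, $f=\psi=0$, $C=1/2$, $g=\min(1,|\xi|(1-t))$ and $G=\min(1,|x-1|)$. Then $v(t,0)=1/2$ for $t<1$, while $v(1,0)=1$.

### 2.3 Preliminary results

**Lemma 1.** *For every $R>0$ there are $M,R'$ with the following property. If $|x|\le R$ and $\sup_\tau J(t,x,\varphi(\tau),\tau)\le q^0(t,x)+1$, then every play of $\varphi$ satisfies $\sum_k\omega(a_k)\le M$ and $|y|\le R'$.*

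*Proof.* By Gronwall's lemma, $q^0$ is bounded above for $|x|\le R$. Since $\psi$ and $G$ are bounded below, the total impulse cost is bounded, and (1.1) gives $M$. An impulse of size $a$ increases $\log(1+|y|)$ by at most $a/(1+|y|)\le\min(a,L)\le L\omega(a)$. Hence $1+|y|\le(1+R)e^{L(T+M)}$. $\Box$

We compare neighbouring initial points by letting one trajectory imitate another, in the spirit of control with a guide [9].

Fix $R$, and let $F$ bound $|f|+|\psi|$ for $|x|\le R'+1$. Choose a nondecreasing function $\nu$, with $\nu(0^+)=0$ and $\nu(h)\ge(1+F)h$, such that in this region:

- $g$ and $C$ vary by at most $\nu(h)$ when $t$ varies by at most $h$;
- $\psi$ and $G$ vary by at most $\nu(h)$ when $x$ varies by at most $h$.

Let $|x|\le R$ and $|t-t'|+|x-x'|\le h$. The *leader* starts at $(t,x)$ and uses a strategy as in Lemma 1. The *follower* starts at $(t',x')$. Both face the same control $\tau$, extended to the left of $t'$ by a fixed element of $\mathcal K$. Each has zero drift before its own initial time.

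At each impulse $(t_k,\xi_k)$ of the leader, the follower either *skips* it or *copies* it. Copying means applying $\xi_k$ with the date $\max(t_k,t')$. A copy dated $t'>t_k$ may be recorded at time $t_k$, since the follower does not drift in between. If each decision depends only on the past and on the current impulse, this defines a strategy for the follower.

Let $d$ be the current distance between the two states. As long as $d\le1$, the assumptions give the following bounds.

- **(a)** Skipping an impulse of size $a$ changes $d$ to at most $d+a$.
- **(b)** Copying changes $d$ to at most $(1+L)d+\nu(h)$. The follower pays at most $L\mu(d)+\nu(h)$ more than the leader for this impulse.
- **(c)** While both states drift for a time $s$, the distance is multiplied by at most $e^{Ls}$.
- **(d)** The initial distance, and its growth while only one state drifts, add up to at most $\nu(h)$.
- **(e)** If $d\le r$ throughout, the sums of the running and terminal costs differ by at most $(T+1)\nu(r)+\nu(h)$.

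In particular, suppose that at most $k$ impulses are copied and that the skipped sizes add up to $\sigma$. Then

$$d\le e^{LT}(1+L)^k\big(\sigma+(k+1)\nu(h)\big) \tag{2.1}$$

throughout the play, provided the right-hand side is less than $1$.

**Lemma 2.** *Each $q^n$ is continuous.*

*Proof.* As in [5], let the leader use a nearly optimal strategy for $q^n(t,x)$, and let the follower copy every impulse. By (2.1), (b) and (e), $q^n(t',x')\le q^n(t,x)+o(1)$ as $h\to0$, uniformly for $|x|\le R$. Now exchange the two points. $\Box$

## 3 The value function

### 3.1 A rule for copying impulses

The next lemma gives a way of measuring distance under which every impulse can safely be either skipped or copied.

**Lemma 3.** *Assume (1.2), and let $\epsilon\in(0,1)$ and $B>0$. There are $\eta\in(0,\epsilon)$ and a Lipschitz function $\chi$ on $[0,\infty)$ with*

$$\chi(0)=0,\qquad\chi(\epsilon)>B,\qquad0\le\chi'(r)\le\min(1/\eta,1/r)\ \text{ a.e.},$$

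*such that for all $d,a\ge0$ either*

$$\chi(d+a)\le\chi(d)+\omega(a), \tag{3.1}$$

*or both*

$$\chi\big((1+L)d+\eta\big)\le\chi(d)+2(1+L)\omega(a)\quad\text{and}\quad\mu(d)+\eta\le\epsilon\,\omega(a). \tag{3.2}$$

*Proof.* Put $A=4/\epsilon$. By (1.2) we can choose $\delta\in(0,\epsilon)$ so that

$$\chi(r)=\int_\delta^{\max(r,\delta)}\big(\omega(\rho)-A\mu(\rho)\big)^+\frac{d\rho}{\rho}$$

satisfies $\chi(\epsilon)>B$. Let $\eta=\min(\delta,\epsilon\omega(\delta)/4)$. The bounds on $\chi'$ follow from $\omega\le1$. Since $\omega(\rho)/\rho$ is nonincreasing,

$$\chi(D+b)-\chi(D)\le b\,\omega(D)/D\qquad(D>0,\ b\ge0). \tag{3.3}$$

Suppose that (3.1) fails, so that $a>0$. If $a\le d$, then (3.3) gives $\chi(d+a)-\chi(d)\le a\omega(d)/d\le\omega(a)$, a contradiction. Hence $a>d$.

Put $D=\max(d,\delta)$. As $\chi$ is not constant on $[d,d+a]$, there is $\rho\in[D,2a]$ with $A\mu(\rho)<\omega(\rho)$. Therefore

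$$\omega(\delta)\le\omega(D)\le\omega(\rho)\le2\omega(a),\qquad\mu(d)\le\mu(\rho)\le\tfrac{\epsilon}{2}\omega(a),\qquad\eta\le\tfrac\epsilon2\omega(a).$$

This proves the second inequality of (3.2). For the first, note that $\chi(d)=\chi(D)$ and $(1+L)d+\eta\le D+(1+L)D$, and apply (3.3). $\Box$

### 3.2 Continuity of the value function

**Theorem 1.** *Assume (1.2). For every problem in $\mathcal P(\omega,\mu)$, the value function is continuous on $[0,T]\times\mathbb R^m$, and $q^n\to v$ locally uniformly.*

*Proof.* Fix $R>0$ and $\epsilon\in(0,1)$. Apply Lemma 3 with $B=1+LT+2(1+L)M$, and choose $h>0$ with $\nu(h)\le\eta$. Let the leader use an $\epsilon$-optimal strategy for $v(t,x)$. When the distance is $d$, the follower skips an impulse of size $a$ if (3.1) holds, and copies it otherwise. This rule is non-anticipative.

**Step 1.** We show that $d<\epsilon$ throughout every play. As long as $d\le1$, the quantity $\chi(d)$ is controlled as follows.

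- By (a), (b) and Lemma 3, an impulse of size $a$ adds at most $2(1+L)\omega(a)$.
- By (c) and $\chi'(r)\le1/r$, the common drift adds at most $LT$ in total.
- By (d) and $\chi'\le1/\eta$, the initial value and the remaining drift contribute at most $1$.

By Lemma 1, $\chi(d)\le B<\chi(\epsilon)$. So $d$ never reaches $\epsilon$.

**Step 2.** Every copied impulse satisfies (3.2). In particular $\omega(a)\ge\eta$, so at most $M/\eta$ impulses are copied. Its additional cost is at most $L\mu(d)+\eta\le L\epsilon\,\omega(a)$. Skipped impulses cost the follower nothing. Using (e), we obtain for $n\ge M/\eta$

$$v(t',x')\le q^n(t',x')\le v(t,x)+(LM+2)\epsilon+(T+1)\nu(\epsilon).$$

Here $M$ and $\nu$ do not depend on $\epsilon$. Taking $(t',x')=(t,x)$ gives uniform convergence for $|x|\le R$. Exchanging the two points gives continuity. $\Box$

**Corollary 1.** *For a problem in any class $\mathcal P(\omega,\mu)$, let $v^\delta$ be the value function for the cost $C+\delta$. Then $\lim_{\delta\downarrow0}v^\delta=\lim_nq^n$. Under (1.2), $v^\delta\to v$ locally uniformly.*

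*Proof.* A strategy that guarantees a finite pay-off for the cost $C+\delta$ makes a bounded number of impulses. Hence $\lim_nq^n\le v^\delta\le q^k+k\delta$ for every $k$. $\Box$

### 3.3 The convex case

Without (1.2), part of Theorem 1 survives under a convexity assumption. Theorem 2 will show that continuity does not.

**Proposition 1.** *Consider a problem in any class $\mathcal P(\omega,\mu)$. Suppose that $\{(f,\psi)(t,x,\tau):\tau\in\mathcal K\}$ is convex for all $(t,x)$. Then $q^n\to v$ pointwise, and $v$ is upper semicontinuous.*

*Proof.* By Lemma 2, $q=\lim_n q^n$ is upper semicontinuous. We have $q(T,\cdot)\le G$, and making one impulse at once gives $q(t,x)\le C(t,x,\xi)+q(t,x+g(t,x,\xi))$.

By Filippov's theorem [7], the impulse-free trajectories $(y,\int_t^\cdot\psi)$ from a given point form a compact set for uniform convergence. Waiting until time $s$ gives

$$q^n(t,x)\le\max_\tau\Big[\int_t^s\psi+q^n(s,y(s))\Big].$$

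Iterating, we find a control with $\int_t^s\psi+q^n(s,y(s))\ge q(t,x)$ at the times $s=t+i(T-t)/n$, $0\le i\le n$. The same holds with $q^l$ in place of $q^n$, for $l\le n$. Let $n\to\infty$ along a convergent subsequence, and then let $l\to\infty$. We obtain a control such that

$$\int_t^s\psi+q(s,y(s))\ge q(t,x)\qquad\text{for all }s\in[t,T].$$

Against a given strategy, player-$\tau$ uses such a control, and chooses a new one after each date at which impulses occur. This happens finitely often, since otherwise the concatenated control would receive infinitely many impulses. Adding the inequalities gives $J\ge q(t,x)$. Hence $v\ge q$, and so $v=q$. $\Box$

## 4 Necessity of the integral condition

### 4.1 The basic mechanism

Write $\langle r\rangle=\min(r^+,1)$ and $\alpha=\alpha(\xi)=1/(1+|\xi|)$. Choosing $\xi\ne0$ amounts to choosing $\alpha\in(0,1)$. The examples contain two coordinates $(z,u)$, on which an impulse acts by

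$$z\mapsto z-\min(z^+,\alpha),\qquad u\mapsto u+\min(u^+,\alpha). \tag{4.1}$$

The costs are

$$C=\tfrac14\omega(\alpha)+\Lambda\mu(u^+),\qquad\psi=0,\qquad G=\langle u/r_0\rangle, \tag{4.2}$$

where $\Lambda,r_0>0$ will be chosen later. In each example, $f$ and $g$ are bounded and Lipschitz, and $|g|\le3\alpha$. The examples therefore belong to $\mathcal P(\omega,\mu)$. They also satisfy all the assumptions of [5, Section 2.2], once scalar controls are identified with points on a coordinate axis.

The drift of these two coordinates has the form

$$\dot z=P(s),\qquad\dot u=Q(s)\langle z\rangle,\qquad P,Q\ge0. \tag{4.3}$$

Thus $z$ is a stock that feeds $u$ unless player-$\xi$ removes it. Removing it is harmless when $u\le0$, but amplifies $u$ when $u>0$.

Let $\zeta,\gamma\in(0,1]$. A *$(\zeta,\gamma)$-round* is an interval $[s_1,s_2)$ such that $\int P\ge2\zeta$ on its first half and $\int Q\ge\gamma$ on its second half. The states at its endpoints are taken before any impulses with those dates.

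**Lemma 4.** *Suppose that $z,u\ge0$ at the start of a $(\zeta,\gamma)$-round. Then either $u\ge\gamma\zeta$ at its end, or the round contains an impulse and $u$ at least doubles during it.*

*Proof.* The coordinate $z$ stays nonnegative and $u$ is nondecreasing. Let $u_*$ be the initial value of $u$, and let $S$ be the sum of the numbers $\alpha_k$ used in the round.

If $S\le\zeta$, then $z\ge\zeta$ on the second half, so $u$ gains at least $\gamma\zeta$. If $u_*\ge\gamma\zeta$, there is nothing to prove. In the remaining case $S>\zeta>u_*$, and the impulses add at least $\sum_k\min(u_*,\alpha_k)\ge\min(u_*,S)=u_*$ to $u$. $\Box$

### 4.2 A discontinuous value function

**Theorem 2.** *Suppose that (1.2) fails. Then $\mathcal P(\omega,\mu)$ contains an autonomous game with bounded data, $m=3$ and $T=1$, such that*

$$v(0,(0,0,u_0))\le\tfrac14\quad\text{for }u_0<0,\qquad v(0,(0,0,u_0))\ge1\quad\text{for }u_0\ge0.$$

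*One may take either $\mathcal K=\{-1,1\}$ or $\mathcal K=[-1,1]$.*

*Proof.* Let $\phi(r)=\omega^{-1}(\min(r^+,1/2))$. This function is $2$-Lipschitz, because $\omega^{-1}$ is convex and increasing from $[0,1]$ onto itself. The state is $(p,z,u)$, with drift

$$\dot p=\tau,\qquad\dot z=\phi(p),\qquad\dot u=\langle-p\rangle\langle z\rangle. \tag{4.4}$$

Impulses act by (4.1) and leave $p$ unchanged.

Fix $A$ for which the integral in (1.2) is finite. For $j\ge1$ put

$$\zeta_j=2^{-j-1}\omega^{-1}(2^{-j-1}),\qquad\theta_j=4^{-j}\zeta_j.$$

Then $\theta_j$ decreases to $0$. Choose $N$ so large that

$$\sum_{j\ge N}4(3j+5)2^{-j}\le\frac18,\qquad\frac{16}{\log2}\int_0^{2\theta_N}(\omega-A\mu)^+\frac{dr}r\le\frac18. \tag{4.5}$$

In (4.2), take $\Lambda=256A$ and $r_0=\theta_N$. The rest of the proof has four steps.

**Step 1. A strategy for $u_0<0$.** Put $\delta=-u_0$. As soon as $p\le0$ and $z\ge\delta$, player-$\xi$ resets $z$ to $0$ by choosing $\alpha=z$. This is possible because $z\le1/2$. The resets occur at successive hitting times of a closed set and are at least $2\delta$ apart, so this is a strategy.

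We have $\dot u\le\delta$ almost everywhere, and impulses do not move a nonpositive $u$. Hence $u\le0$ throughout, and only the terms $\frac14\omega(\alpha)$ are paid.

Consider a reset made a time $\ell$ after the previous one, or after time $0$. At that earlier time $p\le0$, so $p\le\ell$ in between. Thus $z\le\ell\phi(\ell)\le\phi(\ell)$, and $\omega(z)\le\ell$. The lengths $\ell$ add up to at most $1$, so $J\le1/4$.

**Step 2. Making $u$ positive.** From now on let $u_0\ge0$, and fix any strategy of player-$\xi$. By non-anticipation, we may build $\tau$ piece by piece, observing the state reached at the end of each piece.

A *round of level $j$* starts from $p=0$ and uses $\tau=1,-1,1$ for the times $h,2h,h$, where $h=2^{-j}$. It ends at $p=0$. On its first half,

$$\int\phi(p)=2\int_0^h\phi\ge h\phi(h/2)=2\zeta_j.$$

On its second half, $\int\langle-p\rangle=h^2$. So it is a $(\zeta_j,4^{-j})$-round, and the threshold in Lemma 4 is $\theta_j$.

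Consider a control that plays a round of level $j$ on $[4\cdot2^{-j},8\cdot2^{-j})$ for every $j\ge6$. The strategy answers with finitely many impulses, so one of these rounds contains none. At its end, $u>0$ by Lemma 4. We keep this control up to that time, which is at most $1/8$.

**Step 3. The subsequent rounds.** Player-$\tau$ continues while $u<\theta_N$ and the total impulse cost is less than $1$. He finds $j\ge N$ with $\theta_{j+1}\le u<\theta_j$, plays a round of level $j$, and repeats.

By Lemma 4, each round either lowers the level or doubles $u$. The procedure therefore stops after finitely many rounds. At that point, either the impulse cost is at least $1$, or $u\ge r_0$ and the terminal cost will be $1$. So $J\ge1$, provided that the rounds fit into $[0,1]$.

**Step 4. The rounds fit.** Consider the rounds of Step 3 completed at a moment when the procedure has not yet stopped. Call a round of level $j$ *exceptional* if it is among the first $3j+4$ rounds of that level, or if it ends with $u\ge\theta_j$. There are at most $3j+5$ exceptional rounds of level $j$. By (4.5), all exceptional rounds together last at most $1/8$.

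Any other round of level $j$ is preceded by at least $3j+4$ doublings at that level. It therefore starts with

$$u\ge2^{3j+4}\theta_{j+1}=\omega^{-1}(2^{-j-2}),$$

and its duration $4\cdot2^{-j}$ is at most $16\,\omega(u)$.

Let $u_1,u_2,\dots$ be the initial values of $u$ in these other rounds. Each such round doubles $u$ and contains an impulse. Hence $u_{i+1}\ge2u_i$ and $\Lambda\sum_i\mu(u_i)<1$. For $r\in[u_i,2u_i]$,

$$\omega(u_i)-2A\mu(u_i)\le(\omega(r)-A\mu(r))^+.$$

Integrate against $dr/r$ over these non-overlapping intervals. The total duration of these rounds is at most

$$16\sum_i\omega(u_i)\le32A\sum_i\mu(u_i)+\frac{16}{\log2}\int_0^{2\theta_N}(\omega-A\mu)^+\frac{dr}r\le\frac18+\frac18.$$

Including Step 2, the elapsed time is at most $1/2$. The next round lasts at most $4\cdot2^{-N}\le1/8$, so it fits. $\Box$

The discontinuity does not depend on our convention that impulse controls are finite. For $u_0>0$ every impulse costs at least $\Lambda\mu(u_0)$, so infinite sequences would be useless.

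### 4.3 A non-Borel value function

The preceding game tests a strict inequality exactly. We combine it with the classical fact that chattering can produce a reachable set which is not closed [7].

**Theorem 3.** *Suppose that (1.2) fails, and let $E\subset[0,1]$ be the complement of an analytic set. Then $\mathcal P(\omega,\mu)$ contains a game with bounded data, $m=8$ and $\mathcal K=\{-1,1\}$, such that*

$$v(0,(x_1,0,\dots,0))\le\tfrac12\ \text{ for }x_1\in E,\qquad v(0,(x_1,0,\dots,0))\ge1\ \text{ for }x_1\in[0,1]\setminus E.$$

*For a suitable $E$, the function $v(0,\cdot)$ is not Borel, and $v\ne\lim_nq^n$.*

*Proof.* **Step 1. The data.** Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]^2$ [8, 14.3]. So there are closed sets $F_n\subset[0,1]^2$ such that $x_1\in E$ if and only if every $x_2\in[0,1]$ satisfies $(x_1,x_2)\in\bigcup_nF_n$. The set

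$$Z=\big([0,1]^2\times\{0\}\big)\cup\bigcup_{n\ge1}\big(F_n\times\{1/n\}\big)$$

is closed. Put $D=\langle\operatorname{dist}((x_1,x_2,x_3),Z)\rangle$ and

$$U=\max\{-\langle x_3\rangle,\ D-\langle x_5\rangle\}.$$

Let $T=5$. Let $\beta_i(t)$ be the symmetric tent function of height $2$ supported on $[i-1,i]$, so that $\int\beta_i=1$. The state is $(x_1,\dots,x_5,p,z,u)$, with drift

$$\dot x_1=\dot x_3=0,\qquad\dot x_2=\beta_1\frac{1+\tau}2,\qquad\dot x_4=\beta_3\tau,\qquad\dot x_5=\beta_3\langle|x_4|\rangle,$$

$$\dot p=\beta_5\tau,\qquad\dot z=\beta_5\phi(p),\qquad\dot u=\beta_4U+\beta_5\langle-p\rangle\langle z\rangle.$$

An impulse acts by (4.1) and also adds $\beta_2(t)\alpha$ to $x_3$. The costs are those of Theorem 2.

From $(x_1,0,\dots,0)$, the five unit intervals have the following roles.

1. Player-$\tau$ selects any $x_2\in[0,1]$.
2. Player-$\xi$ selects $x_3\ge0$.
3. Player-$\tau$ produces $x_5$. This number is positive, since $\tau=\pm1$ prevents $x_4$ from vanishing identically. Fast switching makes it arbitrarily small.
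4. The quantity $U$ is constant. At time $4$ we have $p=z=0$ and $u\ge U$, with equality if no impulse is made on this interval.
5. The game of Theorem 2 is played, after the time change $s=\int_4^t\beta_5$.

**Step 2. The case $x_1\in E$.** At time $3/2$, player-$\xi$ chooses $n$ with $(x_1,x_2)\in F_n$ and uses $\alpha=1/(2n)$. This costs at most $1/4$ and gives $x_3=1/n$ and $D=0$. Then $u(4)=U<0$, whatever player-$\tau$ does. By Step 1 of the proof of Theorem 2, the total pay-off can be kept at most $1/2$.

**Step 3. The case $x_1\notin E$.** Player-$\tau$ chooses $x_2$ with $(x_1,x_2)\notin\bigcup_nF_n$. If $x_3=0$ at time $2$, then $U\ge0$. If $x_3>0$, then $D>0$, and he switches fast enough to obtain $x_5\le D$. Again $U\ge0$. So $u(4)\ge0$, and Steps 2–4 of the proof of Theorem 2 give a pay-off of at least $1$.

Finally, there are analytic sets that are not Borel [8, 14.2]. For the complement $E$ of such a set, $v(0,\cdot)$ is not Borel. On the other hand, $\lim_nq^n$ is Borel by Lemma 2. $\Box$

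Theorems 1 and 3 and Corollary 1 give the following characterization.

**Corollary 2.** *For moduli $\omega,\mu$, condition (1.2) is equivalent to each of these statements about the class $\mathcal P(\omega,\mu)$:*

1. *every value function is continuous;*
2. *every value function is Borel;*
3. *$q^n\to v$ pointwise in every problem;*
4. *$v^\delta\to v$ pointwise as $\delta\downarrow0$ in every problem.*

**Remark 2.** No choice of moduli restores the uniqueness asserted in [5, Theorem 5] for the quasi-variational inequality

$$\max\Big\{\min_\tau[-w_t-w_x\cdot f-\psi],\ w-\inf_\xi[w(t,x+g)+C]\Big\}=0.$$

Take $m=1$, $f=\psi=G=0$, $g=\alpha$ and $C=\omega(\alpha)$. Then $w=-c(T-t)$ is a bounded classical solution with zero terminal value for every $c\ge0$.

## 5 The problem without an opponent

We now take $\mathcal K$ to be a single point, so that a strategy is just an impulse control.

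We first note that the constants in (1.3) are immaterial. For $\lambda>1$ and $\epsilon\in(0,1]$, put $\rho_k=\lambda^{-k}\mu^{-1}(\epsilon/k)$. Any two sequences of this form satisfy $\rho'_{lk}\le\rho_k$ for some integer $l$ and all $k$. Since they are decreasing,

$$\text{(1.3) holds}\iff\sum_k\omega\big(\lambda^{-k}\mu^{-1}(\epsilon/k)\big)=\infty. \tag{5.1}$$

**Theorem 4.** *If (1.3) holds, then every problem in $\mathcal P(\omega,\mu)$ with $\mathcal K$ a single point has a continuous value function, and $q^n\to v$ locally uniformly. If (1.3) fails, there is such a problem, with $m=2$ and bounded data, for which $v(0,\cdot)$ is discontinuous.*

*Proof.* Steps 1 and 2 prove the first assertion, and Steps 3 and 4 the second.

**Step 1. Selecting the large impulses.** Fix $R>0$ and $\epsilon>0$ with $2e^{LT}\epsilon<1$. Put $\rho_k=(1+L)^{-k}\mu^{-1}(\epsilon/k)$. By (5.1), there is $n$ with $\sum_{k=2}^n\omega(\rho_k)>M$.

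Let the leader use an $\epsilon$-optimal control. Rearrange its sizes as $a_1\ge a_2\ge\cdots$, completed by zeros. We claim that

$$\sum_{i>k}a_i\le\rho_k\qquad\text{for some }k\in\{1,\dots,n\}. \tag{5.2}$$

We use the classical argument for weak majorization [10]. Suppose that (5.2) fails, and let $a_l$ be the last positive term, so that $l>n$. Put $b_i=\rho_i$ for $2\le i\le n$ and $b_i=0$ for $i>n$. Since $\rho_{i+1}\le\rho_i/2$, we have $\sum_{i>k}b_i\le\sum_{i>k}a_i$ for all $k\ge1$.

Let $\kappa_1=0$, and let $\kappa_i$ be the right derivative of $\omega$ at $a_i$ for $2\le i\le l$. This sequence is nondecreasing. Concavity and summation by parts give

$$\sum_{i=2}^l\big(\omega(b_i)-\omega(a_i)\big)\le\sum_{i=2}^l\kappa_i(b_i-a_i)=\sum_{k=1}^{l-1}(\kappa_{k+1}-\kappa_k)\sum_{i>k}(b_i-a_i)\le0.$$

Thus $\sum_i\omega(a_i)>M$, which contradicts Lemma 1.

**Step 2. Continuity.** Choose $h>0$ with $(n+1)\nu(h)\le\rho_n$. With $k$ as in (5.2), the follower copies the $k$ largest impulses (all of them, if there are fewer) and skips the others. This is allowed because the whole control is known in advance. By (2.1),

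$$d\le2e^{LT}\mu^{-1}(\epsilon/k)\le2e^{LT}\epsilon<1.$$

Hence $\mu(d)\le2e^{LT}\epsilon/k$. By (b), the additional impulse cost is at most $(2Le^{LT}+1)\epsilon$. Together with (e), this gives

$$v(t',x')\le q^n(t',x')\le v(t,x)+(2Le^{LT}+3)\epsilon+(T+1)\nu(2e^{LT}\epsilon).$$

We conclude as in Theorem 1.

**Step 3. The example.** Suppose that (1.3) fails, and put $\zeta_k=2^{-k/4}\mu^{-1}(1/k)$. By (5.1), we can choose $N$ such that

$$\sum_{k\ge N}\omega(2\zeta_k)<1,\qquad2^{k/4}\ge2k^4\quad\text{for all }k\ge N.$$

Let $T=1$ and $I_k=[1/(k+1),1/k)$. For $k\ge N$, let $P$ be a symmetric tent of area $2\zeta_k$ on the first half of $I_k$. Let $Q$ be a symmetric tent of area $k^{-4}$ on its second half. Both functions vanish elsewhere. Since $2\zeta_k\le k^{-4}$, all slopes are at most $64$ in absolute value.

We use the state $(z,u)$ with (4.1)–(4.3), taking $\Lambda=4$ and $r_0=(4N)^{-4}\zeta_{4N}$. Each $I_k$ with $k\ge N$ is a $(\zeta_k,k^{-4})$-round, and smaller indices come later in time.

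Start at time $0$ from $(0,u_0)$ with $u_0<0$. Choose $K\ge N$ with $\sum_{k>K}k^{-4}\le-u_0$. Reset $z$ to $0$ at the midpoints of $I_K,\dots,I_N$, which is possible because $z\le\sum_{k\ge N}2\zeta_k<1$. Then $u\le0$ throughout. By subadditivity,

$$v(0,(0,u_0))\le\tfrac14\sum_{k\ge N}\omega(2\zeta_k)\le\tfrac14.$$

**Step 4. The lower bound.** Let $u_0\ge0$ and take any impulse control. Some round contains no impulse. By Lemma 4, there is therefore a smallest $l\ge N$ such that $u\ge l^{-4}\zeta_l$ at the end of $I_l$. If $l\le4N$, then $u\ge r_0$ from that time on, and the terminal cost is $1$.

Suppose that $l>4N$. By minimality of $l$ and Lemma 4, each round $I_k$ with $N\le k<l$ contains an impulse and doubles $u$. At the start of any round with $N\le k\le l/2$, we thus have

$$u\ge2^{l/2-1}\,l^{-4}\,2^{-l/4}\mu^{-1}(1/l)\ge\mu^{-1}(1/l).$$

There are at least $l/4$ such rounds, and each costs at least $4/l$. In both cases $J\ge1$. Hence $v(0,(0,u_0))\ge1$ for $u_0\ge0$, and $v(0,\cdot)$ is discontinuous at the origin. $\Box$

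We finish by comparing the two conditions. Call a modulus $\omega$ *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$, or equivalently if $\sum_k\omega(2^{-k})<\infty$.

**Corollary 3.** *Condition (1.2) implies (1.3), and the converse is false. In the following cases, all value functions in the class are continuous exactly under the stated condition.*

| Moduli | Games | One player |
|---|---|---|
| $\mu$ is Dini, for instance Hölder | $\omega$ is not Dini | $\omega$ is not Dini |
| $\mu=\omega$ | never | $\omega$ is not Dini |
| $\omega\asymp(\log\frac1r)^{-a}$ and $\mu\asymp(\log\frac1r)^{-b}$ near $0$, with $a,b>0$ | $a\le1$ and $a<b$ | $a\le1$ and $a\le b$ |

*Proof.* Theorems 1 and 4 show that (1.2) implies (1.3). Clearly (1.3) implies that $\omega$ is not Dini. If $\mu$ is Dini and $\omega$ is not, then (1.2) holds. This gives the first row.

Let $\mu=\omega$. Then (1.2) fails with $A=1$. Suppose that (1.3) also fails. Put $w(s)=\omega(2^{-s})$, and define $m_k\ge0$ by $w(m_k)=1/k$. The sequence $w(k+m_k)$ is decreasing and summable, so it is $o(1/k)$. Thus $m_{2k}\le k+m_k$ for large $k$, and hence $m_k=O(k)$. It follows that $\sum_kw(lk)<\infty$ for some integer $l$, so $\omega$ is Dini. This gives the second row, and shows that (1.3) does not imply (1.2).

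For the third row, substitute $s=\log(1/r)$ in (1.2), and note that the terms of (1.3) are comparable to $(k+k^{1/b})^{-a}$. $\Box$
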